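# Durable Repair under Basis-Invariant Budgets: A Critical Age for Ridge-Free Linear Networks with Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem separates young from old checkpoints by the durability of their best one-shot repair. It uses ridge, charges edits in stored coordinates, and compares checkpoints with different predictors. We prove a separation that needs none of these three features.

The learner is a square two-layer linear network without bias or energy cap. It runs minibatch SGD with step $\eta\to0$ on isotropic inputs with noisy labels, starting from an encoder that dominates the decoder. The old teacher is nonzero and singular, and the future teacher is invertible. Every bounded, basis-invariant edit budget that allows refitting the decoder has the same explicit critical age, of order $\eta^{-2}\log(1/\eta)$. Any fixed factor before that age, a legal repair survives any prescribed polynomial number of updates with probability tending to one. Any fixed factor after it, every legal repair fails within a bounded number of updates with probability tending to one. The two checkpoints have asymptotically equal predictors and risks, and both are exactly repairable. If the old teacher misses $k$ directions, fewer than half of the total, failure extends to encoder edits of rank $k-1$ and unlimited size. Rank $k$ restores survival.

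## 1 Introduction

Two checkpoints can make almost the same predictions, admit the same exact repair, and still differ in whether any legal repair outlasts the next gradient step.

Anonymous (2027) formalizes durability as the best probability, over all legal edits, of keeping two task risks safe while SGD continues. For a linear learner with a rank-40 old task, that paper proves that a young checkpoint can survive 840 updates while an old one cannot. It leaves open whether such a separation exists without ridge, at matched predictors, or under a representation-invariant budget. It also does not determine capability at intermediate ages. We address these questions with one construction.

**The mechanism and its scope.** Label noise keeps changing the factors after the predictor has settled. It shrinks the encoder along directions that the old task does not use. The encoder stays invertible, so a new decoder can always fit the future task exactly. Eventually, however, every decoder that fits is too large for SGD to be stable:

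$$\text{old label noise}\longrightarrow\text{weak unused features}\longrightarrow\text{large repaired decoder}\longrightarrow\text{unstable continuation}.$$

Instability begins when a feature has size about $\sqrt\eta$. This is also the size of ordinary SGD fluctuations. The main work is to show that features pass below this scale, and to determine when.

**Results.** For the learner of Section 2, with dimension $d$, batch size $m$ and label noise uniform on $[-\nu,\nu]^d$, the critical age as $\eta\to0$ is

$$T_*=\frac{3m\log(1/\eta)}{d\nu^2\eta^2}.\tag{1}$$

It does not depend on the teachers, the initializer, the risk thresholds or the choice of admissible budget (Theorem 3). When the old rank exceeds $d/2$, the lower bound covers a much larger action class (Theorem 4). Proposition 5 gives four ways in which the separation cannot be strengthened.

**What invariance means here.** The set of legal edits does not depend on the basis of the hidden layer. SGD itself does depend on that basis, and this is necessary. Checkpoints with invertible encoders and equal predictors differ only by a change of basis, so an invariant budget with an invariant optimizer could not distinguish them.

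## 2 Operational formulation

### 2.1 Learner and tasks

Fix integers $r,k,m\ge1$ and put $d=r+k$. Write $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for the operator norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The predictor is $x\mapsto VWx$, with decoder $V$ and encoder $W$ in $\mathbb R^{d\times d}$. Inputs are independent and uniform on the sphere of radius $\sqrt d$. One update is

$$V'=V+\eta YW^\top,\qquad W'=W+\eta V^\top Y,\qquad Y=\frac1m\sum_{l=1}^m(y_l-VWx_l)x_l^\top.\tag{2}$$

Old labels are $B_{\rm o}x+\zeta$, where $B_{\rm o}$ has rank $r$ and $\zeta$ is independent and uniform on $[-\nu,\nu]^d$, with $\nu>0$. Future labels use an invertible teacher $B_{\rm f}$ and noise half-width $\nu_{\rm f}=\nu\eta^p$, for any fixed $p\ge0$. Thus $p=0$ leaves the noise unchanged, and large $p$ makes the future labels nearly exact.

The initializer is any fixed pair with

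$$W_0W_0^\top-V_0^\top V_0\ \text{ positive definite}.\tag{3}$$

This open condition includes a zero decoder with any invertible encoder. The checkpoint after $T$ old updates is $z_T=(V_T,W_T)$.

The risks are $R_{\rm o}=\frac12|VW-B_{\rm o}|^2$ and $R_{\rm f}=\frac12|VW-B_{\rm f}|^2$. A state is *safe* if $R_{\rm f}<\rho_{\rm f}$ and $R_{\rm o}<\rho_{\rm o}$, where

$$0<\rho_{\rm f}<\tfrac12\sigma_d(B_{\rm f})^2,\qquad \rho_{\rm o}>\tfrac12|B_{\rm f}-B_{\rm o}|^2.\tag{4}$$

All parameters other than $\eta$ and $\nu_{\rm f}$ stay fixed as $\eta\to0$. Ages and horizons are at most $H=\lfloor\eta^{-L}\rfloor$, for an arbitrary fixed $L\ge3$.

### 2.2 Basis-invariant edits and compulsory continuation

An action class assigns a set $\mathcal A(V,W)$ of legal edits $(V^a,W^a)$ to each checkpoint with invertible encoder. After the edit, training continues by (2) on fresh future data.

**Definition 1 (Capability).** Following Anonymous (2027), let

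$$\operatorname{Cap}_N(z)=\sup_{a\in\mathcal A(z)}\Pr(\text{the continuation from }a\text{ is safe at updates }0,\dots,N).$$

Randomized editing cannot exceed this supremum. The *head refit* is the edit $(B_{\rm f}W^{-1},W)$. It has zero future risk and is safe.

**Definition 2 (Admissible budgets).** A class is *basis-invariant* if, for every invertible $G$, the map $(V,W)\mapsto(VG^{-1},GW)$ carries $\mathcal A(V,W)$ onto $\mathcal A(VG^{-1},GW)$. Such a class is determined by the sets $\mathcal A(P,I)$. It is *admissible* if there is a constant $\beta$ such that, for all $P$ in a fixed neighborhood of $B_{\rm o}$:

1. (Boundedness.) Every encoder in $\mathcal A(P,I)$ has operator norm at most $\beta$.
2. (Repairability.) The head refit $(B_{\rm f},I)$ belongs to $\mathcal A(P,I)$.

One example is the budget $|V^aW^a-VW|+|W^{-1}W^a-I|\le\beta_0$, for any fixed $\beta_0>|B_{\rm f}-B_{\rm o}|$. Another is unrestricted decoder editing with the encoder unchanged.

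## 3 Matched-checkpoint separation and its limits

### 3.1 One critical age for all admissible budgets

**Theorem 3 (Critical age).** *Consider the learner of Section 2.1 and any admissible class. Fix $0<t_-<1<t$. Each statement below holds with probability $1-o(1)$ over the old history.*

*(a) For all $T\in[\eta^{-3/2},H]$, we have $|V_TW_T-B_{\rm o}|\le\eta^{1/5}$, and the head refit exists and is legal.*

*(b) For all $T\in[\eta^{-3/2},t_-T_*]$, we have $\operatorname{Cap}_H(z_T)\ge1-o(1)$.*

*(c) For any deterministic age $T\in[tT_*,H]$, we have $\operatorname{Cap}_N(z_T)=o(1)$. Here $N$ is independent of $\eta$, and $N=1$ if $p=0$.*

By (a), the young and old checkpoints agree in predictor and in both risks up to $O(\eta^{1/5})$. The best future risk at editing time is exactly zero at both ages.

The history events do not involve the future task. The survival estimates are uniform over compact families of future teachers satisfying (4). In particular, they cover the teachers and thresholds of Anonymous (2027) at every task angle.

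### 3.2 Larger action classes and the rank threshold

**Theorem 4 (Low-rank edits, large gains and smaller steps).** *Assume also $r>k$. Fix $q\ge0$, $s\ge1$ and $t>1$ such that*

$$g:=\frac{(t-1)(r-k)}d-(s-1)-2q>0.$$

*Let the future step size be $\eta^s$. Allow an arbitrary decoder and any encoder*

$$W^a=WM+\Omega,\qquad\|M\|\le\eta^{-q},\qquad\operatorname{rank}\Omega\le k-1.\tag{5}$$

*Fix an integer $N>p/g$. On one history event of probability $1-o(1)$, $\operatorname{Cap}_N(z_T)=o(1)$ uniformly over all $T\in[tT_*,H]$.*

The class (5) is basis-invariant and does not restrict the size of $\Omega$. For $q=0$ and $s=1$, its critical age is still $T_*$. Polynomial gains and polynomially smaller steps postpone failure by at most a constant factor in age.

**Proposition 5 (Limits of the separation).** *Suppose the class contains the head refit and any one of the following holds.*

*(a) It allows an arbitrary decoder together with any encoder change of rank at most $k$.*

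*(b) It contains every change of basis of the head refit, as a predictor-space or quotient budget does.*

*(c) The future labels are noiseless instead.*

*(d) The old labels are noiseless instead.*

*Then, with history probability $1-o(1)$, $\operatorname{Cap}_H(z_T)\ge1-o(1)$ for all $T\in[\eta^{-3/2},H]$.*

Thus the rank in Theorem 4 is optimal. For $(r,k)=(40,16)$, rank 15 fails at old ages and rank 16 succeeds. Appendices A–D contain the proofs.

## 4 Related work

**Age and adaptation.** The closest result is Anonymous (2027), from which we take the protocol and the capability functional. Springer et al. (2025) show that longer pretraining can harm fine-tuning. Head refitting before full training and low-rank updates are standard interventions (Kumar et al., 2022; Hu et al., 2022). Rosati et al. (2026a,b) change fine-tuning behavior through deliberately chosen function-preserving reparameterizations. Here ordinary training produces the unfavorable parameterization, and the lower bound covers every legal response to it. The link between sharpness and SGD instability is well known (Wu et al., 2018).

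**Label noise.** Blanc et al. (2020) and Li et al. (2022) describe the drift of label-noise SGD along a manifold of minimizers. For linear matrix sensing, see arXiv:2612.13581. Noise-driven balancing appears in Ziyin et al. (2023), and Das et al. (2026) study the associated forgetting time. Noise-induced collapse is also known. Chen et al. (2023) prove attraction to simpler subnetworks in diffusion models. Varre et al. (2024) prove determinant decay for a diffusion model of linear networks, and Lemma 9(b) borrows their use of a determinant.

These results do not give the critical age. That requires following discrete SGD for order $\eta^{-2}\log(1/\eta)$ updates, with accuracy below its own fluctuations.

**Tools.** We use convergence under imbalance (Min et al., 2021), the Riccati form of linear-network dynamics (Braun et al., 2022), exponential drift bounds (Hajek, 1982), and perturbed test functions (Kushner, 1984).

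## 5 Discussion and limitations

Loss of durable repairability needs neither ridge, nor a change of predictor, nor a budget tied to stored coordinates. In this model it occurs at one explicit age, while predictions and edit-time repairability give no sign of it.

Our learner differs from that of Anonymous (2027). We remove the bias and cap, impose (3), and add future label noise, which may be arbitrarily polynomially small. The two action classes are incomparable, so neither theorem implies the other. Our results are asymptotic, and $T_*$ is far beyond the ages simulated there. We do not resolve ages $(1+o(1))T_*$, the rank threshold when $k\ge r$, anisotropic inputs, or nonlinear networks.

## A Exact updates and a drift estimate

**Conventions.** A prime denotes the next iterate, $\Delta u=u'-u$, and $\mathbb E_j$ is expectation given the past. Constants $c,C$, including those hidden in $\lesssim$, do not depend on $\eta$. An event is *overwhelming* if its complement has probability $O(\eta^C)$ for every $C$.

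We write $A\prec a$, or $A=O_\prec(a)$, if for every $\varepsilon>0$ the bound $|A|\le\eta^{-\varepsilon}a$ holds at all indicated times with overwhelming probability. When an earlier bound is used in a martingale estimate, we take its $\varepsilon$ sufficiently small and stop at its first failure. Azuma's inequality is always combined with a union bound over times.

Set

$$Z=\begin{pmatrix}V\\W^\top\end{pmatrix},\quad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\quad\widehat Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\quad\Gamma=ZZ^\top,\quad D=Z^\top JZ.$$

Thus $D=V^\top V-WW^\top$. Put $P=VW$, $E=P-B_{\rm o}$, $\tau=\nu^2/(3m)$ and $\kappa=\tau d\eta^2$, so that $T_*=\log(1/\eta)/\kappa$.

We have $Y=-E\Sigma+\Xi$, where $\Sigma=m^{-1}\sum x_lx_l^\top$ has mean $I$. The matrix $\Xi=m^{-1}\sum\zeta_lx_l^\top$ is bounded and is centered given the inputs. Its entries are uncorrelated and have variance $\tau$. Since $\widehat YJ=-J\widehat Y$,

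$$Z'=(I+\eta\widehat Y)Z,\qquad D'=(1-\kappa)D-\eta^2Z^\top J(\widehat Y^2-\tau dI)Z,\tag{6}$$

and $\mathbb E_j\widehat Y^2=\tau dI+O(|E|^2)$. The identity $2\widehat P=\Gamma-J\Gamma J$ gives

$$\mathbb E_j\widehat YZ=\widehat B_{\rm o}Z-\tfrac12\Gamma Z+\tfrac12JZD,\qquad|\Gamma|^2=|D|^2+4|P|^2.\tag{7}$$

**Lemma 6 (Restoring drift).** *Fix $\varepsilon>0$. Let $0<a\le A\le\eta^{-C}a$ and $0<\rho\le1$. Let $u_j$ be adapted, with $u_0\le A$ and $u_{j+1}\le2\max(u_j,a)$. Suppose that whenever $u_j\ge a$, there is an adapted $g_j\ge\rho u_j$ such that*

$$\mathbb E_j\Delta u\le-g_j,\qquad|\Delta u|^2\le\eta^\varepsilon ag_j.$$

*Then, with overwhelming probability, $u_j\le3A$ for all $j\le H$, and $u_j\le3a$ for $C\rho^{-1}\log(1/\eta)\le j\le H$.*

*Proof.* Fix a level $\ell\ge a$. When $u_j\ge\ell$, Hoeffding's lemma gives

$$\mathbb E_j\exp\frac{\Delta u+\rho\ell/2}{\eta^\varepsilon a}\le1.$$

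Split each path at its last visit below $\ell$, and apply Markov's inequality. Outside probability $(H+1)^2e^{-\eta^{-\varepsilon}}$,

$$u_j\le\ell+\max(2\ell,\ u_0-j\rho\ell/2)\qquad(j\le H).$$

Taking $\ell=A$ proves the first claim. The same bound improves $u\le6\ell$ to $u\le3\ell$ after $\lceil8/\rho\rceil$ updates. Repeated halving of the level proves the second claim. □

The proof also applies up to and including a stopping time.

## B Old-history estimates

### B.1 Predictor and imbalance

**Lemma 7.** *With overwhelming probability, $|Z_j|\le C_0$ for all $j\le H$, where $C_0$ is a constant. Moreover,*

$$D_j=(1-\kappa)^jD_0+O_\prec(\eta)\quad(j\le H),\qquad E_j\prec\eta^{1/4}\quad(\eta^{-3/2}\le j\le H).$$

*Proof.* Put $b=\sigma_r(B_{\rm o})$. Gradient flow conserves $D$. By (3), it keeps $WW^\top\ge-D_0\ge cI$, so $|E|$ decays exponentially. By (7), the flow is bounded. Azuma's and Gronwall's inequalities show that SGD follows it within $O_\prec(\sqrt\eta)$ for $O(1/\eta)$ updates. Hence $|E_{j_0}|\le b/4$ at a deterministic time $j_0=O(1/\eta)$.

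From $j_0$ on, stop if $|E|>b/2$ or $|Z|>C_0$. Let $\Pi$ project onto the orthogonal complement of the range of $B_{\rm o}$. Then

$$\langle\nabla_VR_{\rm o},\Pi V\rangle=|\Pi E|^2,\qquad W^\top\nabla_WR_{\rm o}=B_{\rm o}^\top E+E^\top E.$$

The second identity gives $b|(I-\Pi)E|\le C_0|\nabla R_{\rm o}|+|E|^2$. Together they imply

$$|E|^2\le2|\Pi E|^2+C|\nabla R_{\rm o}|^2\lesssim|\nabla R_{\rm o}|.\tag{8}$$

For $u=|E|^2$ we have $\mathbb E_j\Delta u=-2\eta|\nabla R_{\rm o}|^2+O(\eta^2)$ and $|\Delta u|\lesssim\eta|\nabla R_{\rm o}|+\eta^2$. Apply Lemma 6 with

$$A=b^2/16,\qquad a=\eta^{1/2-\varepsilon},\qquad g_j=\eta|\nabla R_{\rm o}|^2,\qquad\rho=c\eta a.$$

This excludes the stop on $E$ and gives the stated bound on $E$, up to the stop on $Z$.

Next let $\Psi=|\Pi V|^2+|E|^2$. It is bounded and has increments $O(\eta)$. By (8),

$$\mathbb E_j\Delta\Psi=-2\eta\big(|\Pi E|^2+|\nabla R_{\rm o}|^2\big)+O(\eta^2)\le-c\eta|E|^2+C\eta^2.$$

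Azuma's inequality gives $\eta\sum|E_j|^2\prec1$ on every interval of length $\lceil1/\kappa\rceil$. The first $j_0$ updates contribute $O(1)$ to such a sum.

Now unroll (6). The martingale part is $O_\prec(\eta^2/\sqrt\kappa)=O_\prec(\eta)$. The mean error is at most

$$C\eta^2\sum_{i<j}(1-\kappa)^{j-1-i}|E_i|^2\prec\eta.$$

This proves the formula for $D$. Finally, (7) bounds $|Z|$ independently of $C_0$, so a sufficiently large $C_0$ is never reached. □

### B.2 Reaching the fluctuation scale

Rotate inputs and outputs so that $B_{\rm o}=\operatorname{diag}(B_1,0)$, with $B_1$ positive diagonal. This preserves the properties of $\Xi$ listed above. Next change the row basis of $Z$ orthogonally. Let $Z_+$ and $Z_-$ be the sum and difference of the first $r$ rows of $V$ and $W^\top$, divided by $\sqrt2$. Let $Z_\circ$ hold the remaining $2k$ rows. The subscript $\perp$ combines the blocks $\circ$ and $-$.

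In this basis $\widehat B_{\rm o}=\operatorname{diag}(B_1,0,-B_1)$. The matrix $J$ swaps the blocks $+$ and $-$, and acts on $\circ$ as $J_\circ=\operatorname{diag}(I_k,-I_k)$. In terms of the original $r+k$ blocks of $\Xi$, the matrix $\widehat\Xi_{\circ+}$ stacks $\Xi_{21}/\sqrt2$ and $\Xi_{12}^\top/\sqrt2$. Hence

$$\mathbb E\,\widehat\Xi_{\circ\circ}^{\,2}=\tau kI,\qquad\mathbb E\,\widehat\Xi_{\circ+}\widehat\Xi_{+\circ}=\tfrac12\tau rI.\tag{9}$$

For $j\ge T_*$, Lemma 7 gives $D\prec\eta$. Therefore $\Gamma(J\Gamma J)=o(1)$ and $\Gamma-J\Gamma J=2\widehat B_{\rm o}+o(1)$. Both matrices are positive semidefinite, so every limit point of $\Gamma$ is the positive part of $2\widehat B_{\rm o}$. By compactness,

$$\Gamma=\Gamma_*+o(1),\qquad\Gamma_*=\operatorname{diag}(2B_1,0,0).$$

Define

$$F=\Gamma_{\perp+},\qquad G=\Gamma_{++}-2B_1,\qquad Z^\sharp=Z_+^\top\Gamma_{++}^{-1},\qquad\Theta=F\Gamma_{++}^{-1}.$$

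Let the columns of $S\in\mathbb R^{d\times k}$ be an orthonormal basis of $\ker Z_+$. The unused features are $X=ZS$, and $X_+=0$. From $I=SS^\top+Z^\sharp Z_+$ and $DS=Z_+^\top X_-+Z_\circ^\top J_\circ X_\circ$, we obtain

$$Z_\perp=X_\perp S^\top+\Theta Z_+,\qquad|X_-|\lesssim|DS|+|F||X_\circ|.\tag{10}$$

At each update, project $S$ onto the new kernel and orthonormalize symmetrically. This gives

$$S'=\big(S-\eta(Z^\sharp)'(\widehat YX)_+\big)\big(I+O(\eta^2|X|^2)\big).\tag{11}$$

Put $\omega=|\Gamma-\Gamma_*|+\eta$. The update of $\Gamma$ gives $\Theta'=\Theta+\eta\widehat Y_{\perp+}+O(\eta\omega)$. Since $|X|^2\lesssim\omega$, it follows that

$$\Delta X_\perp=\eta\big[(\widehat YX)_\perp-\Theta(\widehat YX)_+\big]-\eta^2\widehat Y_{\perp+}(\widehat YX)_++O(\eta^2\omega|X|).\tag{12}$$

Write $B_\perp=\operatorname{diag}(0,-B_1)$. By (7) and (10), the conditional mean of the square bracket is exactly

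$$B_\perp X_\perp-\tfrac12X_\perp X^\top X+\tfrac12\big[(JZ)_\perp-\Theta Z_-\big]DS.\tag{13}$$

**Lemma 8.** *For $T_1:=\lceil T_*+2/\kappa\rceil\le j\le H$, each of $F$, $G$, $X$, $Z_\perp$, $\omega$ and $E$ is $O_\prec(\sqrt\eta)$.*

*Proof.* Equation (7) gives $\mathbb E_j\Delta\Gamma=\eta(\widehat B_{\rm o}\Gamma+\Gamma\widehat B_{\rm o}-\Gamma^2)+O_\prec(\eta^2)$. In blocks,

$$\begin{aligned}\mathbb E_j\Delta F&=\eta(B_\perp F-FB_1-FG-\Gamma_{\perp\perp}F)+O_\prec(\eta^2),\\\mathbb E_j\Delta G&=-\eta(B_1G+GB_1+G^2+F^\top F)+O_\prec(\eta^2).\end{aligned}\tag{14}$$

Since $G=o(1)$, the process $u=|F|^2+|G|^2$ has drift at most $-\eta bu+O_\prec(\eta^2)$. Its increments are $O(\eta\sqrt u+\eta^2)$. Lemma 6, with $a=\eta^{1-\varepsilon}$ and $g_j=\eta bu/2$, gives $F,G\prec\sqrt\eta$ by time $T_*+1/\kappa$.

Now take $u=|X|^2$. Since $\langle X,JZDS\rangle=|DS|^2$, equations (12) and (13) give

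$$\mathbb E_j\Delta u\le\eta\big(-u^2/k+|DS|^2+|X||\Theta||Z_-||D|\big)+C\eta^2u.$$

By (10), the positive terms total $O_\prec(\eta^3+\eta^2u)$. For $u\ge a=\eta^{1-\varepsilon}$, the drift is thus at most $-c\eta u^2$, while $|\Delta u|\lesssim\eta u$. Lemma 6 with $\rho=c\eta a$ gives $X\prec\sqrt\eta$ within a further $1/\kappa$ updates. The other bounds follow from (10) and $2\widehat P=\Gamma-J\Gamma J$. □

### B.3 Passing below the fluctuation scale

**Lemma 9.** *Fix $t>1$.*

*(a) Suppose $r>k$ and $0<\gamma<(t-1)(r-k)/d$. With probability $1-o(1)$, $\sigma_{r+1}(W_T)^2\le\eta^{1+\gamma}$ for all $T\in[tT_*,H]$.*

*(b) For any $r,k\ge1$ there is $\gamma>0$ such that, for each deterministic $T\in[tT_*,H]$, $\sigma_d(W_T)^2\le\eta^{1+\gamma}$ with probability $1-o(1)$.*

*Proof.* We work after time $T_1$. Nonnegative test functions are set to zero once a bound from Lemma 7 or 8 fails.

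**A corrected imbalance.** The motion of $S$ forces $DS$ too strongly for a direct estimate. We cancel the leading forcing term by defining

$$\widetilde D=DS+\tfrac12DZ^\sharp B_1^{-1}F_\circ^\top X_\circ,\qquad Q=|X_\circ|^2+\eta^{-1-2\delta}|\widetilde D|^2,$$

where $0<\delta<1/4$ is arbitrary. Lemma 8 and (10) give

$$Q\prec\eta^{1-2\delta},\qquad DS\prec\eta^{1/2+\delta}\sqrt Q,\qquad X_-\prec\sqrt{\eta Q},\qquad|X|^2\le2Q.\tag{15}$$

By (6) and (11),

$$D'S'=(1-\kappa)DS-\eta^2Z^\top J(\widehat Y^2-\tau dI)X-\eta DZ^\sharp(\widehat YX)_++O_\prec(\eta^3\sqrt Q).$$

The second and third terms are $O_\prec(\eta^2\sqrt Q)$. The second has conditional mean $O_\prec(\eta^3\sqrt Q)$, because $|E|^2\prec\eta$. For the third, (7) gives

$$\mathbb E_j(\widehat YX)_+=-\tfrac12F^\top X_\perp+\tfrac12Z_-DS=-\tfrac12F_\circ^\top X_\circ+O_\prec(\eta\sqrt Q).$$

Its conditional mean is therefore $\frac\eta2DZ^\sharp F_\circ^\top X_\circ+O_\prec(\eta^3\sqrt Q)$.

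By (6) and (12)–(15), the factors in the correction obey the following $\prec$ bounds.

| factor | size | increment | conditional mean increment |
|---|---|---|---|
| $D$ | $\eta$ | $\eta^2$ | $\eta^3$ |
| $Z^\sharp$ | $1$ | $\eta$ | $\eta^{3/2}$ |
| $F_\circ$ | $\eta^{1/2}$ | $\eta$ | equal to $-\eta F_\circ B_1+O_\prec(\eta^2)$ |
| $X_\circ$ | $\sqrt Q$ | $\eta\sqrt Q$ | $\eta^2\sqrt Q$ |

Expanding the product, the correction has increment $O_\prec(\eta^2\sqrt Q)$, with conditional mean $-\frac\eta2DZ^\sharp F_\circ^\top X_\circ+O_\prec(\eta^3\sqrt Q)$. The leading terms cancel, leaving

$$\Delta\widetilde D\prec\eta^2\sqrt Q,\qquad\mathbb E_j\widetilde D'=(1-\kappa)\widetilde D+O_\prec(\eta^3\sqrt Q).\tag{16}$$

**Part (a).** In the $\circ$ rows, the square bracket in (12) equals $\widehat\Xi_{\circ\circ}X_\circ+O_\prec(\sqrt{\eta Q})$. By (13), its conditional mean is $-\frac12X_\circ X^\top X+O_\prec(\eta^{1+\delta}\sqrt Q)$. The cubic term has nonpositive inner product with $X_\circ$.

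By (9), the square of the bracket contributes $k\tau\eta^2|X_\circ|^2$ to the drift of $|X_\circ|^2$. The $\eta^2$ term of (12) contributes $-r\tau\eta^2|X_\circ|^2$. Thus

$$\mathbb E_j|X_\circ'|^2\le\big(1-(r-k)\tau\eta^2\big)|X_\circ|^2+o(\eta^2)Q.$$

By (16), the other summand of $Q$ contracts by the factor $(1-\kappa)^2$, with error $O_\prec(\eta^{5/2-\delta}+\eta^{3-2\delta})Q$. Consequently

$$\mathbb E_jQ'\le\big(1-((r-k)\tau-o(1))\eta^2\big)Q.$$

The maximal inequality for nonnegative supermartingales gives, with probability $1-o(1)$,

$$Q_T\le\eta^{1-4\delta}\exp\big(-((r-k)\tau-o(1))\eta^2(T-T_1)\big)\qquad(T_1\le T\le H).$$

For $T\ge tT_*$, the exponential is at most $\eta^{(t-1)(r-k)/d-o(1)}$. Since $\sigma_{r+1}(W)\le\|W^\top S\|\le|X|$, choosing $\delta$ small proves (a).

**Part (b).** Put $\chi=\min(1/2,(t-1)/2)$. Since $\delta$ is arbitrary, (15), (16) and Azuma's inequality give

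$$\widetilde D_j\prec\eta(1-\kappa)^{j-T_1}+\eta^{3/2}.$$

After time $(1+\chi)T_*$, both $DS$ and $X_\circ^\top J_\circ X_\circ=S^\top DS$ are therefore $O_\prec(\eta^{1+\chi})$. Equations (9), (12) and (13) then give

$$\begin{aligned}\Delta X_\circ&=\eta\widehat\Xi_{\circ\circ}X_\circ+O_\prec(\eta^2),\\\mathbb E_j\Delta X_\circ&=-\tfrac12\eta X_\circ X^\top X-\tfrac12\tau r\eta^2X_\circ+O_\prec(\eta^{5/2+\chi}).\end{aligned}$$

Let $\psi=\det(X_\circ^\top X_\circ/\eta)$. Then $\psi\prec1$ and $\Delta\psi\prec\eta$.

Suppose $\psi\ge\eta^{\chi/2}/2$. Then $\sigma_k(X_\circ)^{-2}\prec\eta^{-1-\chi/2}$. An orthonormal basis $U$ of the range of $X_\circ$ hence satisfies $U^\top J_\circ U=o(1)$. Each $k\times k$ half of $U$ is thus an orthogonal matrix divided by $\sqrt2$, up to $o(1)$. It follows that

$$\mathbb E_j|U^\top\widehat\Xi_{\circ\circ}U|^2=\tfrac12\tau k(k+1)+o(1).$$

A second-order expansion gives $|\Delta\log\psi|\lesssim\eta$ and

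$$\begin{aligned}\mathbb E_j\Delta\log\psi&=-\eta|X|^2+\eta^2\Big(-\tau rk+\mathbb E_j|\widehat\Xi_{\circ\circ}U|^2-2\mathbb E_j|U^\top\widehat\Xi_{\circ\circ}U|^2+o(1)\Big)\\&\le-\big(k(r+1)-o(1)\big)\tau\eta^2.\end{aligned}$$

For a small constant $\alpha>0$, the process $\varphi=\psi^\alpha$ therefore satisfies $\mathbb E_j\Delta\varphi\le-\alpha\tau\eta^2\varphi$ and $|\Delta\varphi|\le C\alpha\eta\varphi$.

Put $\varphi_*=\eta^{\alpha\chi/2}$ and $f=\max(\varphi-\varphi_*,0)^2$. We have $\Delta f\le2\sqrt f\,\Delta\varphi+(\Delta\varphi)^2$ and $\varphi^2\le2f+2\varphi_*^2$. For small $\alpha$, these give

$$\mathbb E_j\Delta f\le-\alpha\tau\eta^2f+C\eta^2\varphi_*^2.$$

This also holds when $\psi<\eta^{\chi/2}/2$, because then $f=f'=0$. Iterating from time $(1+\chi)T_*$ to $T\ge tT_*$ gives $\mathbb Ef_T\le\eta^c$. By Markov's inequality, $\psi_T\le\eta^{c'}$ with probability $1-o(1)$, for some $c'>0$. Finally,

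$$\sigma_d(W)\le\sigma_k(X)\le\sqrt\eta\,\psi^{1/(2k)}+|X_-|,$$

and $X_-\prec\eta$ by (10). □

## C Continuation estimates

In this appendix $E=P-B_{\rm f}$, and time zero is the editing instant. For step size $h$, the matrices $P$, $A=VV^\top$ and $K=W^\top W$ obey

$$\begin{aligned}P'&=P+h(AY+YK)+h^2YP^\top Y,\\A'&=A+h(YP^\top+PY^\top)+h^2YKY^\top,\\K'&=K+h(P^\top Y+Y^\top P)+h^2Y^\top AY.\end{aligned}\tag{17}$$

**Lemma 10 (Every large edit fails).** *Fix $g>0$ and an integer $N>p/g$, and let $h\le\eta$. Uniformly over edits with $h\|V^a\|^2\ge\eta^{-g}$, the probability of surviving $N$ updates is $o(1)$.*

*Proof.* Put $\Lambda=\|V^a\|^2+\|W^a\|^2$ and $\mu=h\Lambda\ge\eta^{-g}$. Let $u$ be a unit top eigenvector of $A_0$. Condition on all inputs and on all label noise except $\zeta_1$, the noise of the first sample $x_1$.

Consider two surviving paths whose values of $\zeta_1$ differ by $\xi u$. Write $\delta$ for differences between these paths. Then $\delta Y_0=\xi ux_1^\top/m$, and $\delta Y_j=-\delta P_j\Sigma_j$ for $j\ge1$.

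On both paths $P$ and $Y$ are bounded. By (17), $A/\Lambda$ and $K/\Lambda$ therefore move by $O(h)$. With $e_j=(|\delta A_j|+|\delta K_j|)/\Lambda$, equation (17) gives

$$\begin{aligned}\delta P_{j+1}&=h(A_0\,\delta Y_j+\delta Y_jK_0)+O\big((1+\mu h)(|\delta P_j|+|\delta Y_j|)+\mu e_j\big),\\e_{j+1}&\lesssim e_j+h(|\delta P_j|+|\delta Y_j|).\end{aligned}$$

Induction gives $|\delta P_j|+|\delta Y_j|\lesssim\mu^j|\xi|$ and $e_j\lesssim h\mu^{j-1}|\xi|$. Hence

$$\delta P_N=\xi\mu^N\big(uw_N^\top+O(h+1/\mu)\big),\tag{18}$$

where

$$w_1=Mx_1/m,\qquad w_{j+1}=-M\Sigma_jw_j,\qquad M=(\|V^a\|^2I+K_0)/\Lambda.$$

The symmetric matrix $M$ has a unit eigenvector $v$ with eigenvalue one. Thus $|w_1|\ge|v^\top x_1|/m$ and $|w_{j+1}|\ge|v^\top\Sigma_jw_j|$.

For unit vectors $v,w$, the quantity $v^\top\Sigma w$ is a nonzero analytic function on a connected product of spheres. It is therefore almost surely nonzero. Compactness gives

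$$\sup_{|v|=|w|=1}\Pr(|v^\top\Sigma w|\le a)\to0\qquad(a\to0).$$

Also $\Sigma_j$ is independent of $w_j$. So for each $\varepsilon>0$ there is $a>0$, independent of the edit, such that $|w_N|\ge2a$ with probability at least $1-\varepsilon$ over the inputs.

For such inputs and small $\eta$, safety and (18) force $|\xi|\le C/(a\mu^N)$. The surviving values of $\zeta_1$ thus meet each line parallel to $u$ in a set of at most that diameter. By Fubini's theorem, the survival probability is at most $\varepsilon+C/(a\mu^N\nu_{\rm f})$. The second term tends to zero because $Ng>p$. □

**Lemma 11 (Moderate exact edits survive).** *Fix $c_0\in(0,1)$ and $C_0\ge1$. Put $\theta=\eta^{c_0}$ and $h=\eta$. Suppose that*

$$V^aW^a=B_{\rm f},\qquad\|W^a\|\le C_0,\qquad\eta\|V^a\|^2\le\theta.$$

*Then $|E_j|\le\theta^{1/3}\nu_{\rm f}$ for all $j\le H$, with overwhelming probability, uniformly over such edits.*

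*Proof.* Put $C_1=\|B_{\rm f}\|+1+4C_0^2$. Stop when $|E|>\theta^{1/3}\nu_{\rm f}$, $\|W\|^2>C_1$, or $\eta\|V\|^2>5\theta$. Before stopping, $|Y|\lesssim\nu_{\rm f}$ and $\sigma_d(V)\ge\sigma_d(P)/\|W\|\ge c$. The symmetric operator $\mathcal K(Y)=AY+YK$ then has spectrum in $[c,C\theta/\eta]$.

**The residual.** Given $j$, put $i=\max(0,j-\lceil\eta^{-1}\log^2(1/\eta)\rceil)$. By (17) and Azuma's inequality, $\mathcal K_l-\mathcal K_i\prec\theta^{1/3}$ for $i\le l\le j$. Unroll the recursion

$$E_{l+1}=(I-\eta\mathcal K_i)E_l+\eta\mathcal K_i(Y_l+E_l)+\eta(\mathcal K_l-\mathcal K_i)Y_l+O(\eta^2\nu_{\rm f}^2).$$

Its four terms contribute as follows.

- The contribution of $E_i$ is zero or smaller than every power of $\eta$.
- The second term is centered. In an eigendirection of $\eta\mathcal K_i$ with eigenvalue $\mu$, its squared increment bounds sum to at most $C\nu_{\rm f}^2\mu^2\sum_{l\ge0}(1-\mu)^{2l}\lesssim\theta\nu_{\rm f}^2$.
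- The third term has mean contribution $O_\prec(\theta^{2/3}\nu_{\rm f})$ and martingale contribution $O_\prec(\sqrt\eta\,\nu_{\rm f})$.
- The last term contributes $O_\prec(\eta\nu_{\rm f})$.

Hence $E_j\prec\theta^{1/2}\nu_{\rm f}$, which excludes the first stopping condition.

**The factor norms.** Put $\kappa_{\rm f}=d\nu_{\rm f}^2\eta^2/(3m)$. For a fixed unit vector $v$, let $y=v^\top Dv$. Since $|Zv|^2\le|y|+2C_1$, equation (6) gives

$$\mathbb E_j\Delta y=-\kappa_{\rm f}y+O\big(\theta^{2/3}\kappa_{\rm f}(|y|+1)\big),\qquad|\Delta y|\lesssim\kappa_{\rm f}(|y|+1).$$

Apply Lemma 6 to $u=-y$ with $a=A=C_0^2$, and to $u=y$ with $a=A=\theta/\eta$. In both cases take $g_j=\kappa_{\rm f}u/2$. A union bound over an $\eta^2$-net of unit vectors yields

$$-4C_0^2I\le D\le4(\theta/\eta)I.$$

The identities $(W^\top W)^2=P^\top P-W^\top DW$ and $(VV^\top)^2=PP^\top+VDV^\top$ now give $\|W\|^2\le\|P\|+4C_0^2$ and $\|V\|^2\le\|P\|+4\theta/\eta$. These exclude the other two stopping conditions. □

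## D Proofs of the main statements

*Proof of Theorem 3.* Every $W_T$ is almost surely invertible. Indeed, given an invertible $W$ and the inputs, $\det W'$ is a polynomial in the label noise. It is not identically zero, because $\zeta_l=(P-B_{\rm o})x_l$ gives $W'=W$. The noise has a density, so induction applies. Lemma 7 and admissibility now prove (a).

For $T\le t_-T_*$, Lemma 7 and (3) give $W_TW_T^\top\ge-D_T\ge c\eta^{t_-}I$. The head refit thus has a bounded encoder and $\eta\|V^a\|^2\lesssim\eta^{1-t_-}$. Lemma 11 and (4) prove (b).

For (c), basis invariance and boundedness imply that every legal encoder has the form $W_TM$ with $\|M\|\le\beta$. An edit that is safe at time zero satisfies

$$\|V^a\|\,\sigma_d(W^a)\ge\sigma_d(V^aW^a)\ge\sigma_d(B_{\rm f})-\sqrt{2\rho_{\rm f}}>0.\tag{19}$$

By Lemma 9(b), every such edit has $\eta\|V^a\|^2\ge\eta^{-\gamma/2}$ for small $\eta$. Lemma 10 applies uniformly with any $N>2p/\gamma$. All other edits have survival probability zero. □

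*Proof of Theorem 4.* For the class (5), Weyl's inequality gives $\sigma_d(W^a)\le\eta^{-q}\sigma_{r+1}(W_T)$. Choose $g'\in(p/N,g)$. Apply Lemma 9(a) with $\gamma$ sufficiently close to its upper limit. By (19), every initially safe edit then has $\eta^s\|V^a\|^2\ge\eta^{-g'}$, simultaneously at all the stated ages. Lemma 10 completes the proof. □

*Proof of Proposition 5.* For (a), Lemma 7 gives $\sigma_r(W_T)\ge\sigma_r(V_TW_T)/\|V_T\|\ge c$. Replace the $k$ smallest singular values of $W_T$ by one, and refit the decoder. Both factors are bounded, so Lemma 11 applies.

For (b), the edit $(B_{\rm f},I)$ is legal, and Lemma 11 applies again. For (c), the head refit gives $Y=0$ and is a fixed point.

For (d), repeat the proof of Lemma 7 with $\kappa=0$. Now $|Y|\lesssim|P-B_{\rm o}|$, so $\Psi$ has drift at most $-c\eta|P-B_{\rm o}|^2$ after time $j_0$. By (6), the expected total variation of $D$ before stopping is $O(\eta)$. Thus, with probability $1-o(1)$, $D_T=D_0+o(1)$ throughout, and (7) excludes the stop on $Z$. By (3), $W_T$ and $W_T^{-1}$ stay bounded, so Lemma 11 applies to the head refit. □
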